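# A characterization of the nuclear norm among smooth, cone reducible rank-one atomic norms by robust isolated calmness

Claude

*Autonomous unpublished manuscript*

**Abstract**

For nuclear norm regularized convex problems, Cui and Sun proved that the primal second order sufficient condition (SOSC) is equivalent to the dual strict Robinson constraint qualification (SRCQ). The robust isolated calmness of the Karush-Kuhn-Tucker (KKT) solution mapping is therefore decided by two first order conditions. In this paper we prove a converse. Consider a $\mathcal C^2$-cone reducible norm on $\mathbb R^{m\times n}$, $m,n\ge2$, whose unit ball has only rank-one extreme points and which is differentiable along the rank-one manifold. No invariance is assumed. We show that the dual SRCQ implies the primal SOSC for all problems regularized by this norm if and only if the norm is $\|PXQ\|_*$ for some nonsingular $P$ and $Q$. Within this class, the same norms are singled out by the first order test for robust isolated calmness, by the quadratic growth property, and by the cone reducibility of the dual norm. For tensors of order at least three, with all dimensions at least two and format other than $2\times2\times2$, we prove that no norm with rank-one extreme points that is differentiable along the rank-one manifold is $\mathcal C^2$-cone reducible. This applies in particular to the tensor nuclear norm.

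**Keywords.** robust isolated calmness, nuclear norm, atomic norm, cone reducibility, second order sufficient condition, strict Robinson constraint qualification

**AMS subject classifications:** 90C25, 90C31, 49J53, 52A20

## 1 Introduction

Let $\theta$ be a norm on a Euclidean space $\mathbb X$ of dimension $N$. We consider the convex problem

$$\min_X\ h(\mathcal FX)+\langle C,X\rangle+\theta(X)\quad\text{s.t.}\quad \mathcal AX-b\in\mathcal Q,\tag{1}$$

where $\mathcal F:\mathbb X\to\mathbb R^s$ and $\mathcal A:\mathbb X\to\mathbb R^e$ are linear, $\mathcal Q$ is a convex polyhedral cone, and $h:\mathbb R^s\to\mathbb R$ is twice continuously differentiable with positive definite Hessians. The KKT solution mapping $S_{\rm KKT}$ sends $(\delta_1,\delta_2)$ to the set of solutions $(X,y)$ of

$$\delta_1\in\mathcal F^*\nabla h(\mathcal FX)+C+\partial\theta(X)+\mathcal A^*y,\qquad y\in\mathcal N_{\mathcal Q}(\mathcal AX-b+\delta_2).$$

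It is robustly isolated calm at the origin for a KKT point if that point has a neighborhood in which, for all small $\delta$, solutions exist and lie within $O(\|\delta\|)$ of it.

For $\mathcal C^2$-cone reducible problems, Ding, Sun and Zhang [8] characterized this property by the SOSC and the SRCQ. Cui and Sun [6] found that much more holds for the nuclear norm. There the SOSC of either problem in the primal-dual pair is the SRCQ of the other, so the stability of (1) can be tested without computing any curvature.

Later work extended conclusions of this kind in several directions:

- to the spectral norm [14];
- to regularizers with quadratic growth properties [9, 13];
- for Lipschitz stability, to regularizers with cone reducible conjugates [5].

These hypotheses are known to hold for the nuclear norm and for many other spectral functions [4, 15]. All of these results give sufficient conditions on the regularizer. They leave open whether the phenomenon in [6] is a general feature of convex low rank regularization or a peculiarity of the singular value decomposition.

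There are many other ways to regularize the rank. One may assign any cost $\varphi(u,v)$ to the rank-one matrix $uv^T$ and take the resulting atomic norm [1, 3], and the same can be done for tensors [10]. Let $\mathbb X=\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_p}$ with $p\ge2$ and all $n_i\ge2$, and let $\mathcal R$ be the manifold of nonzero rank-one tensors. We call $\theta$ a *smooth rank-one atomic norm* if

- **(A1)** every extreme point of the unit ball of $\theta$ belongs to $\mathcal R$;
- **(A2)** the restriction of $\theta$ to $\mathcal R$ is differentiable.

This class is infinite dimensional. It contains the projective tensor product of any norms that are differentiable away from the origin.

Our main result, Theorem 5.1, concerns the $\mathcal C^2$-cone reducible members of this class for $p=2$, which are the ones covered by [8]. Among them, the primal-dual implication of [6] holds for all problems (1) only when $\theta(X)=\|PXQ\|_*$. Thus a stability property forces Euclidean structures on the row and column spaces, and with them the singular value decomposition. Cone reducibility alone does not force this (Example 5.1).

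For $p\ge3$ the obstruction appears earlier. Theorem 6.1 shows that, outside the format $2\times2\times2$, no member of the class is cone reducible. To our knowledge, neither statement was previously known.

The proofs are geometric. A version of Terracini's lemma (see [12]) identifies the rank-two matrices of the unit sphere with a single stratum. A covering space argument shows that the faces in this stratum are elliptic discs. The two families of discs in a $2\times2$ block then determine each other, much as the focal conics of a Dupin cyclide do (see [2]).

Section 2 collects facts about cone reducible norms and rank-one tensors. Section 3 reduces the primal-dual implication to a growth property of $\theta$. Section 4 studies the faces of the unit ball, and Section 5 gives the characterization of the nuclear norm. Section 6 treats tensors of higher order.

We use the following notation.

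- $B$ is the unit ball of $\theta$, and $\theta^\circ$ and $B^\circ$ are the dual norm and its unit ball.
- $\mathcal T_D$ and $\mathcal N_D$ denote the tangent and normal cones of a convex set $D$. We write $\operatorname{ri}D$ and $\operatorname{rbd}D$ for its relative interior and relative boundary.
- For $S\in B^\circ$, let $K(S):=\{X\mid\langle S,X\rangle=\theta(X)\}=\mathcal N_{B^\circ}(S)$. If $\theta^\circ(S)=1$, this is the cone over the exposed face $E(S):=\{x\in B\mid\langle S,x\rangle=1\}$.

## 2 Preliminaries

A closed convex set $D$ is $\mathcal C^2$-cone reducible at $x\in D$ if, near $x$, it has the form $\Xi^{-1}(\mathcal K)$. Here $\Xi$ is a $\mathcal C^2$ submersion with $\Xi(x)=0$, and $\mathcal K$ is a pointed closed convex cone. For $y\in D$ near $x$ we then have

$$\mathcal N_D(y)=\Xi'(y)^*\mathcal N_{\mathcal K}(\Xi(y)).\tag{2}$$

The norm $\theta$ is $\mathcal C^2$-cone reducible if its epigraph is so at every point $(x,\theta(x))$. In that case $B$ is $\mathcal C^2$-cone reducible at every $x\in\partial B$. Indeed, let $\Xi$ reduce the epigraph at $(x,1)$. Both directions $\pm(x,1)$ are tangent to the epigraph and $\mathcal K$ is pointed, so $\Xi'(x,1)$ annihilates $(x,1)$. Hence $\Xi(\cdot,1)$ is a submersion.

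For $x\in\partial B$, let $L(x)$ be the orthogonal complement of the subspace parallel to the affine hull of $\partial\theta(x)$. Put

$$\ell(x):=\dim L(x)=N+1-\dim\mathcal N_B(x),\qquad Z_k:=\{x\in\partial B\mid\ell(x)=k\}.$$

A linear function that attains its maximum over a convex set at a relative interior point is constant on that set. Hence, for any convex $G\subseteq\partial\theta(x)$,

$$S\in\operatorname{ri}G,\quad w\in E(S)\quad\Longrightarrow\quad G\subseteq\partial\theta(w).\tag{3}$$

In particular, $L(w)\subseteq L(x)$ whenever $S\in\operatorname{ri}\partial\theta(x)$ and $w\in E(S)$.

**Lemma 2.1.** *Let $\theta$ be $\mathcal C^2$-cone reducible.*

*(i) The function $\ell$ is lower semicontinuous on $\partial B$, and every nonempty $Z_k$ is a $\mathcal C^2$ submanifold of dimension $k-1$. Near $x\in Z_k$ we have $Z_k=\Xi^{-1}(0)$, where $\Xi$ reduces $B$ at $x$.*

*(ii) If $x_j\to x$ in $Z_k$, then every element of $\mathcal N_B(x)$ is a limit of elements of $\mathcal N_B(x_j)$.*

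*(iii) Suppose that $x_j\to x$ in $Z_k$, that $H_j\to H$, and that $x_j+[0,\varepsilon_j]H_j\subseteq Z_k$ for some $\varepsilon_j>0$. Then there are points $\gamma(t)\in Z_k$ with $\gamma(t)=x+tH+o(t^2)$ as $t\to0$ from either side.*

*Proof.* The polar $\mathcal K^\circ$ has nonempty interior, whereas $\mathcal N_{\mathcal K}(\eta)\subseteq\eta^\perp$ for $\eta\in\mathcal K$. Parts (i) and (ii) therefore follow from (2).

In (iii), $\Xi$ vanishes on each segment near $x_j$. Thus $\Xi'(x_j)H_j=0$ and $\Xi''(x_j)(H_j,H_j)=0$. Passing to the limit gives $\Xi(x+tH)=o(t^2)$, and the claim follows because $\Xi$ is a submersion. □

We turn to rank-one tensors. Put $d:=\sum_i(n_i-1)$. The tangent space $T_x$ of $\mathcal R$ at $x=u_1\otimes\cdots\otimes u_p$ has dimension $d+1$. It is spanned by the tensors obtained from $x$ by replacing one factor.

We say that $x$ and $y=v_1\otimes\cdots\otimes v_p$ *differ* in the factor $i$ if $u_i$ and $v_i$ are linearly independent. Let $I$ be the set of these factors. In each $\mathbb R^{n_i}$ choose a basis $e_0,e_1,\ldots$ with $e_0=u_i$, and with $e_1=v_i$ when $i\in I$. For a multi-index $\alpha$, let $\mathcal H(\alpha)$ be the set of multi-indices that differ from $\alpha$ in at most one position. Then

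$$T_x\text{ and }T_y\text{ are spanned by the basis tensors indexed by }\mathcal H(0)\text{ and }\mathcal H(\mathbf 1_I),\text{ respectively}.\tag{4}$$

Consequently, $T_x\ne T_y$ if $I\neq\emptyset$, and $T_x\cap T_y=\{0\}$ if $|I|\ge3$.

The set $M:=\mathcal R\cap\partial B$ is a compact connected topological manifold of dimension $d$. Under (A2), every subgradient at $x\in M$ agrees on $T_x$ with the derivative of $\theta|_{\mathcal R}$. Therefore

$$T_x\subseteq L(x)\qquad\forall\,x\in M.\tag{5}$$

## 3 Constraint qualifications, second order sufficient conditions and growth

In this section $\theta$ is any $\mathcal C^2$-cone reducible norm. Let $(\overline X,\bar y)$ be a KKT point of (1), and put

$$\overline S:=-\mathcal F^*\nabla h(\mathcal F\overline X)-C-\mathcal A^*\bar y\in\partial\theta(\overline X).$$

The critical cones are

$$\mathcal C_{\mathcal Q}:=\mathcal T_{\mathcal Q}(\mathcal A\overline X-b)\cap\bar y^\perp,\quad \mathcal C_\theta:=\{H\mid\theta'(\overline X;H)=\langle\overline S,H\rangle\},\quad \mathcal C_{\theta^*}:=\mathcal T_{B^\circ}(\overline S)\cap\overline X^\perp.$$

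As in [6], the *primal SRCQ* and the *dual SRCQ* are, respectively,

$$\mathcal C_{\mathcal Q}-\mathcal A\,\mathcal C_\theta=\mathbb R^e\qquad\text{and}\qquad\mathcal F^*\mathbb R^s+\mathcal A^*\mathcal C_{\mathcal Q}^\circ+\mathcal C_{\theta^*}=\mathbb X.$$

The polar of $\mathcal C_{\theta^*}$ is $\mathcal T_{K(\overline S)}(\overline X)$. So the dual SRCQ is equivalent to

$$\mathcal FH=0,\quad\mathcal AH\in\mathcal C_{\mathcal Q},\quad H\in\mathcal T_{K(\overline S)}(\overline X)\quad\Longrightarrow\quad H=0.\tag{6}$$

Write $g(X):=\theta(X)-\langle\overline S,X\rangle\ge0$. For $H\in\mathcal C_\theta$, the curvature term is

$$\sigma(H):=\inf_{W\in\mathbb X}\ \liminf_{t\downarrow0}\ \frac{g(\overline X+tH+\frac12t^2W)}{\frac12t^2}\ \ge0.$$

In the notation of [6], this is $-\psi^*_{(\overline X,H)}(\overline S)$. The *primal SOSC* requires

$$\langle\mathcal FH,\nabla^2h(\mathcal F\overline X)\mathcal FH\rangle+\sigma(H)>0\qquad\forall\,H\in\mathcal C_\theta\setminus\{0\}\text{ with }\mathcal AH\in\mathcal C_{\mathcal Q}.$$

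We use two known facts; see [8, Theorem 24] and [6, Section 3 and Proposition 3.3].

- The primal SOSC implies quadratic growth of the objective of (1) on the feasible set at $\overline X$.
- Under the primal SRCQ, the primal SOSC is equivalent to the robust isolated calmness of $S_{\rm KKT}$ at the origin for $(\overline X,\bar y)$.

The following property involves only the norm.

**(G)** *Whenever $\overline S\in\partial\theta(\overline X)$, $t_j\downarrow0$, $H_j\to H$ and $g(\overline X+t_jH_j)=o(t_j^2)$, one has $H\in\mathcal T_{K(\overline S)}(\overline X)$.*

The first implication in the next proof is a form of the tangent cone test of [9].

**Proposition 3.1.** *For a $\mathcal C^2$-cone reducible norm, the following statements are equivalent:*

*(i) Property (G) holds.*

*(ii) At every KKT point of every problem (1), the dual SRCQ implies the primal SOSC.*

*(iii) At every KKT point of every problem (1), the two SRCQs imply the robust isolated calmness of $S_{\rm KKT}$.*

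*Proof.* Assume (i), and suppose that the SOSC fails in a direction $H\ne0$. Then $\mathcal FH=0$ and $\sigma(H)=0$. A diagonal argument gives $t_j\downarrow0$ and $H_j\to H$ with $g(\overline X+t_jH_j)=o(t_j^2)$. By (G), the direction $H$ violates (6). This proves (ii), and (iii) follows from (ii) by the second fact above.

Suppose now that (G) fails for some $\overline X,\overline S,H,t_j,H_j$. Then $H\ne0$ and $H\in\mathcal C_\theta$. Choose $\mathcal F$ with kernel $\mathbb RH$, and consider the problem

$$\min_X\ \tfrac12\|\mathcal F(X-\overline X)\|^2-\langle\overline S,X\rangle+\theta(X)\quad\text{s.t.}\quad\langle H,X-\overline X\rangle\ge0.$$

It has the KKT point $(\overline X,0)$. The primal SRCQ holds because $H\in\mathcal C_\theta$, and (6) holds because $H\notin\mathcal T_{K(\overline S)}(\overline X)$. However, the points $\overline X+t_jH_j$ are eventually feasible and their objective values are $o(t_j^2)$. So quadratic growth fails, and with it the SOSC and the robust isolated calmness. Hence (iii) fails. □

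The next observation is standard in spirit (compare [4, 5]). We include its short proof.

**Proposition 3.2.** *Suppose that $\theta^\circ$ is $\mathcal C^2$-cone reducible. Then, for every $\overline S\in\partial\theta(\overline X)$, there is $\kappa>0$ such that*

$$\theta(X)-\langle\overline S,X\rangle\ge\kappa\operatorname{dist}^2(X,K(\overline S))\quad\text{for all }X\text{ near }\overline X.\tag{7}$$

*For any norm, the validity of (7) at all such pairs implies (G).*

*Proof.* The case $\theta^\circ(\overline S)<1$ is trivial, so let $\Xi$ reduce $B^\circ$ at $\overline S$. Let $\|X\|\le\rho$, and let $D$ be the projection of $X$ onto $K(\overline S)^\circ=\mathcal T_{B^\circ}(\overline S)$. Then

$$\langle D,X\rangle=\|D\|^2=\operatorname{dist}^2(X,K(\overline S))\qquad\text{and}\qquad\Xi'(\overline S)D\in\mathcal K.$$

Hence, for small $\tau>0$, there is $S'\in B^\circ$ with $\|S'-\overline S-\tau D\|\le c\tau^2\|D\|^2$, where $c$ does not depend on $X$ or $\tau$. It follows that

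$$\theta(X)\ge\langle S',X\rangle\ge\langle\overline S,X\rangle+(\tau-c\rho\tau^2)\|D\|^2.$$

Fixing a small $\tau$ gives (7). In the situation of (G), inequality (7) yields $\operatorname{dist}(\overline X+t_jH_j,K(\overline S))=o(t_j)$, which proves the last assertion. □

We shall apply (G) on the unit ball. Since $\mathcal T_{K(S)}(x)\cap S^\perp=\mathcal T_{E(S)}(x)$, property (G) gives the following for $x\in E(S)$ and $t\downarrow0$:

$$\gamma(t)=x+tH+o(t)\in B,\quad 1-\langle S,\gamma(t)\rangle=o(t^2)\quad\Longrightarrow\quad H\in\mathcal T_{E(S)}(x).\tag{8}$$

## 4 Variational analysis of smooth rank-one atomic norms

Throughout this section, $\theta$ is a $\mathcal C^2$-cone reducible smooth rank-one atomic norm. The first result holds for every order $p$ and does not use (G).

**Proposition 4.1.** *The set $M$ equals $Z_{d+1}$ and is the set of extreme points of $B$. In particular, $M$ is a $\mathcal C^2$ manifold, and two distinct points of $M$ on a common proper face differ in at least two factors.*

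*Proof.* Let $z\in\partial B$ and $S\in\operatorname{ri}\partial\theta(z)$. By (A1), (3) and (5),

$$T_w\subseteq L(z)\quad\text{for every extreme point }w\text{ of }E(S).\tag{9}$$

Thus $\ell(z)\ge d+1$. If equality holds, all these points $w$ have the same tangent space. By (4) they are parallel, so $E(S)=\{z\}$. Hence $Z_{d+1}$ consists of extreme points and lies in $M$.

The set $Z_{d+1}$ is closed by lower semicontinuity, and it is open in $M$ by invariance of domain. As $M$ is connected, it remains to show that $Z_{d+1}\ne\emptyset$.

Let $x$ maximize the Euclidean norm over $B$, and put $k=\ell(x)$. Suppose that $x$ is a limit of nonextreme points of $Z_k$. Each of these lies inside a segment of $\partial B$ along which $\partial\theta$ is constant. Lemma 2.1(iii) then gives a unit vector $H$ and points $\gamma(t)=x+tH+o(t^2)$ in $B$. But

$$\|\gamma(t)\|^2+\|\gamma(-t)\|^2=2\|x\|^2+2t^2+o(t^2),$$

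contrary to the choice of $x$. So $Z_k\subseteq M$ near $x$, and $k=d+1$.

Finally, suppose that two distinct points of $M$ on a proper face differ in at most one factor. Their midpoint is then a nonextreme point of $M$, which is impossible. □

For the rest of this section, let $\mathbb X=\mathbb R^{m\times n}$ and assume (G). A *block* is a subspace $\Sigma=U\otimes V$ with $\dim U=\dim V=2$. A matrix $z$ of rank two lies in exactly one block $\Sigma(z)$.

After a choice of bases, a block is $\mathbb R^{2\times2}$ and carries the quadratic form $q=\det$, of signature $(2,2)$. We also write $q(\cdot,\cdot)$ for the associated symmetric bilinear form.

**Proposition 4.2.** *Let $Z$ be the set of rank-two matrices in $\partial B$, and let $k=2(m+n-2)$. Then $Z=Z_k$, and $\ell\ge k$ on $\partial B\setminus M$. Each $z\in Z$ lies in the relative interior of a face $E_z$ such that*

$$\operatorname{rbd}E_z\subseteq M,\qquad E_z\subseteq\Sigma(z)\subseteq L(z).$$

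*The face $E_z$ is a segment or an elliptic disc. In the second case, the restriction of $\operatorname{sign}(q(z))\,q$ to the span of $E_z$ has signature $(1,2)$.*

*Proof.* Let $z\in\partial B\setminus M$ and $S\in\operatorname{ri}\partial\theta(z)$. The face $E(S)$ has two distinct extreme points $x,y$, and they differ in both factors. If $\Sigma(x+y)=U\otimes V$, then (9) gives

$$L(z)\supseteq T_x+T_y=U\otimes\mathbb R^n+\mathbb R^m\otimes V.\tag{10}$$

The right-hand side has dimension $k$. Hence the minimum $k'$ of $\ell$ over $\partial B\setminus M$ is at least $k$. The set $Z_{k'}$ is closed in $\partial B\setminus M$.

Now take $z\in Z_{k'}$, and put $E:=E(S)$. By (3), $E\subseteq M\cup Z_{k'}$. We claim that $\operatorname{rbd}E\subseteq M$.

Otherwise choose $w\in\operatorname{rbd}E\setminus M$ and $z'\in\operatorname{ri}E$, and put $H=z'-w$. The segment $[w,z']$ lies in $Z_{k'}$. Lemma 2.1(iii) gives points $w-tH+o(t^2)$ in $B$, and $\langle S,H\rangle=0$. So $-H\in\mathcal T_E(w)$ by (8). This is impossible, because $H$ points from a relative boundary point into the relative interior.

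Thus $z\in\operatorname{ri}E$, and every chord of $E$ through $z$ has rank-one endpoints. It follows that $z$ has rank two and that $E\subseteq\Sigma(z)$. By (10), also $\Sigma(z)\subseteq L(z)$.

We have shown that $Z_{k'}\subseteq Z$. The set $Z$ is a topological manifold of dimension $k-1$. Hence $k'=k$, and $Z_k$ is open and closed in $Z$. Unless $m=n=2$, the set $Z$ is connected, so $Z_k=Z$. If $m=n=2$, then $k=N$, and $\ell=k$ on all of $\partial B\setminus M$.

Finally, let $q(z)>0$, say. The cone over $\operatorname{ri}E$ is a connected component of $\{q>0\}$ in the span of $E$, and its closure is pointed. This forces $q$ to be nondegenerate on that span, with signature $(1,\dim E)$. Hence $\dim E\le2$, and $E$ is a segment or an elliptic disc. □

Fix a block $\Sigma$. For $\epsilon\in\{+,-\}$, an *$\epsilon$-face* is a face $E_z$ with $z\in\Sigma$ and $\epsilon q(z)>0$. Put

$$\mathcal B_\epsilon:=\{z\in\partial B\cap\Sigma\mid\epsilon q(z)\ge0\}.$$

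On $\Sigma=\mathbb R^{2\times2}$ we use the complex coordinates

$$z_+=\tfrac12\big(z_{11}+z_{22}+i(z_{21}-z_{12})\big),\qquad z_-=\tfrac12\big(z_{11}-z_{22}+i(z_{21}+z_{12})\big).$$

In these coordinates, $q(z)=|z_+|^2-|z_-|^2$ and $\|z\|_*=2\max\{|z_+|,|z_-|\}$.

Let $\mathbb D$ be the closed unit disc. The map

$$z\mapsto(\zeta,e^{i\omega}):=(z_-/|z_+|,\ z_+/|z_+|)$$

identifies $\mathcal B_+$ with the solid torus $\mathbb D\times\mathbb S^1$. It identifies $M\cap\Sigma$ with the boundary of this solid torus.

A $+$-disc spans a hyperplane $\{q(a,\cdot)=0\}$ with $q(a)>0$, that is, $|a_+|>|a_-|$. The equation of this hyperplane is

$$|a_+|\cos(\omega-\arg a_+)=\operatorname{Re}(\bar a_-\zeta).$$

It has two disjoint continuous solution branches over $\mathbb D$, which are the disc and its negative. Therefore

$$\text{every }+\text{-disc is the graph of a continuous map }\mathbb D\to\mathbb S^1.\tag{11}$$

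The symmetric statement holds for $-$-discs.

**Lemma 4.1.** *Suppose that $\epsilon$-faces $E_j$ converge in the Hausdorff metric to a set $E$. Then $E$ lies in an $\epsilon$-face. If $E$ is a single point, it lies in an $\epsilon$-disc.*

*Proof.* The set $E$ is a convex subset of $\mathcal B_\epsilon$. If it is not a point, any $z\in\operatorname{ri}E$ is nonextreme and so has rank two. Then $E\subseteq E_z$.

Let $E=\{x\}$, so that $x\in M$. By (11), the $E_j$ are eventually segments $[x_j,y_j]$. Let $z_j$ be their midpoints.

We first choose a suitable subgradient at $x$. Let $\Xi$ reduce $B$ at $x$, and assume that $\eta_j:=\Xi(z_j)/\|\Xi(z_j)\|\to\eta$. Using a local right inverse of $\Xi$, choose $\rho>0$ and points $w_j\to w$ near $x$ with $\Xi(w_j)=\rho\eta_j$.

By (2), $\ell(w_j)=\ell(z_j)=k$. Since $\Xi(w)\ne0$, we have $w\notin M$, and hence $w\in Z_k$. By Lemma 2.1(ii) and (2), the cone $\mathcal N_{\mathcal K}(\eta)$ has dimension $N+1-k$, and each of its elements is a limit of elements of $\mathcal N_{\mathcal K}(\eta_j)$. Consequently, the convex set

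$$G:=\partial\theta(x)\cap\Xi'(x)^*\mathcal N_{\mathcal K}(\eta)$$

has dimension $N-k$, and each of its elements is a limit of subgradients at the points $z_j$.

Take $S\in\operatorname{ri}G$ and $S_j\in\partial\theta(z_j)$ with $S_j\to S$. By (3), $\ell\le k$ on $E(S)$. So $E(S)$ is either $\{x\}$ or one of the faces in Proposition 4.2.

Next we show that $S$ has zero curvature along $M$ in the limiting direction of the segments. Let $\chi$ be a $\mathcal C^2$ parametrization of $M$ with $\chi(0)=x$, and write $x_j=\chi(a_j)$ and $y_j=\chi(b_j)$. We may assume that $(b_j-a_j)/\|b_j-a_j\|\to\xi$.

Both $a_j$ and $b_j$ maximize $\langle S_j,\chi(\cdot)\rangle$. Taylor's formula therefore gives $\langle S,\chi''(0)(\xi,\xi)\rangle=0$ in the limit, so that $1-\langle S,\chi(t\xi)\rangle=o(t^2)$. Put

$$H:=\chi'(0)\xi=\lim_j\frac{y_j-x_j}{\|b_j-a_j\|}\in\Sigma\setminus\{0\}.$$

By (8), $\pm H\in\mathcal T_{E(S)}(x)$. Hence $E(S)$ is a disc, and $H$ is tangent to its boundary at $x$.

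It remains to locate this disc. In its span, $H$ is orthogonal to the null vector $x$ for the determinant form and is not parallel to $x$. By the signature in Proposition 4.2, the determinant of $H$ is nonzero, with sign opposite to that on the interior of the disc. Thus $H$ has rank two, and the disc lies in $\Sigma(H)=\Sigma$. Finally, $q(y_j-x_j)=-4q(z_j)$ gives $\epsilon q(H)\le0$. So the disc is an $\epsilon$-face. □

Let $\theta_\Sigma$ be the restriction of $\theta$ to $\Sigma$. At a rank-two point $z\in\Sigma\cap\partial B$, the inclusion $\Sigma\subseteq L(z)$ shows that $\theta_\Sigma$ has a unique subgradient $S_z$.

**Lemma 4.2.** *Every $x\in M\cap\Sigma$ lies in exactly one $+$-face and exactly one $-$-face.*

*Proof.* Take $z_j\to x$ in $\mathcal B_\epsilon$ with $\epsilon q(z_j)>0$. Lemma 4.1, applied to a convergent subsequence of the $E_{z_j}$, gives an $\epsilon$-face through $x$. It now suffices to show that at most two faces $E_z\subseteq\Sigma$ contain $x$.

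All subgradients of $\theta_\Sigma$ at $x$ agree on the three dimensional space $T_x\cap\Sigma$. So $\partial\theta_\Sigma(x)$ has dimension at most one. If $x\in E_z$, then $\{S_z\}$ is the face of $\partial\theta_\Sigma(x)$ exposed by $z$, so $S_z$ is an endpoint of this set.

If $S_z=S_{z'}$, then $[z,z']\subseteq\partial B$. The face associated with the midpoint contains $z$ and $z'$ in its relative interior, and hence $E_z=E_{z'}$. Distinct faces therefore give distinct endpoints. □

**Proposition 4.3.** *Every face $E_z$ is a disc.*

*Proof.* It suffices to consider the $+$-faces of one block. By Lemma 4.2, they partition $\mathcal B_+$. Let $\mathcal D$ be the union of the $+$-discs.

The set $\mathcal D$ is closed. Indeed, by (11), a Hausdorff limit of $+$-discs projects onto all of $\mathbb D$. By Lemma 4.1 it lies in a $+$-face, and a segment cannot project onto $\mathbb D$.

Suppose that $\mathcal D\ne\mathcal B_+$. Each $w\in\mathcal B_+\setminus\mathcal D$ lies in a unique $+$-segment $J(w)$. This segment depends continuously on $w$. To see this, let $w_j\to w$. By Lemma 4.1, any limit of the $J(w_j)$ lies in $J(w)$ and is not a point. Its endpoints belong to $M$, so it equals $J(w)$.

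Let $\pi:\mathbb D\times\mathbb R\to\mathcal B_+$ be the universal covering. By (11), the lifts of the discs are graphs of continuous real functions on $\mathbb D$. They are pairwise disjoint and hence totally ordered.

Let $O$ be a component of the complement of the closed set $\pi^{-1}(\mathcal D)$. Either $O=\mathbb D\times\mathbb R$, or $O$ is the region strictly between two consecutive graphs. In both cases $O$ is simply connected, and $O_0:=O\cap(\partial\mathbb D\times\mathbb R)$ is connected.

The pairs $(o,x)$, with $o\in O$ and $x$ an endpoint of $J(\pi o)$, form a two-sheeted covering of $O$. It has a continuous section, which selects an endpoint $x(o)$ for each $o\in O$.

For $o\in O_0$, the point $\pi o$ is itself an endpoint of $J(\pi o)$. Since $O_0$ is connected, the equality $x(o)=\pi o$ holds either everywhere on $O_0$ or nowhere on $O_0$.

Now lift one segment into $O$. Both ends of the lift lie in $O_0$, and $x(\cdot)$ is constant along it. So the equality holds at exactly one of the two ends. This is a contradiction. □

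**Proposition 4.4.** *For every block $\Sigma=U\otimes V$, there are bases of $U$ and $V$ in which $\theta_\Sigma$ is the nuclear norm.*

*Proof.* Identify $\Sigma$ with its dual by means of $q$, and let

$$\Gamma_\epsilon:=\{S_z\mid z\in\mathcal B_\epsilon,\ q(z)\ne0\}.$$

Each $\Gamma_\epsilon$ is connected, is symmetric about the origin, and does not contain the origin. Its span $W_\epsilon$ therefore has dimension at least two. Since rank-two matrices are dense in $\Sigma$,

$$\theta_\Sigma(z)=\sup\{q(S,z)\mid S\in\Gamma_+\cup\Gamma_-\}.\tag{12}$$

In particular, $W_++W_-=\Sigma$.

Every $+$-disc meets every $-$-disc. To see this, parametrize $M\cap\Sigma$ by

$$(\alpha,\beta)=(z_+/|z_+|,\ z_-/|z_-|)\in\mathbb S^1\times\mathbb S^1.$$

By (11), the two boundary ellipses are graphs $\alpha=f_+(\beta)$ and $\beta=f_-(\alpha)$ of maps of degree zero. The map $f_+\circ f_-$ has degree zero and so has a fixed point.

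Let $S_+\in\Gamma_+$ and $S_-\in\Gamma_-$, and let $x$ be a common point of the corresponding discs. Both are subgradients at $x$, so they agree on $T_x\cap\Sigma=\{q(x,\cdot)=0\}$. Hence $S_+-S_-\in\mathbb Rx$, and $q(S_+-S_-)=0$. Applying this also to $-S_-$, we obtain

$$q(S_+,S_-)=0,\qquad q(S_+)=-q(S_-)\qquad\forall\,S_+\in\Gamma_+,\ S_-\in\Gamma_-.$$

Thus $W_+$ and $W_-$ are complementary, orthogonal, nondegenerate planes. Moreover, $q$ equals a constant $c$ on $\Gamma_+$ and equals $-c$ on $\Gamma_-$.

In an indefinite plane, no nonempty connected subset of $\{q=c\}\setminus\{0\}$ is symmetric. Hence both planes are definite and $c\ne0$. Being connected and symmetric, $\Gamma_+$ and $\Gamma_-$ are the full ellipses $\{q=c\}\cap W_+$ and $\{q=-c\}\cap W_-$. By (12),

$$\theta_\Sigma(z'+z'')=|c|^{1/2}\max\{|q(z')|^{1/2},|q(z'')|^{1/2}\},\qquad z'\in W_+,\ z''\in W_-.$$

The positive definite plane has an orthogonal basis $z_1,z_2$ with equal determinants. Left multiplication by $z_1^{-1}$ turns this basis into the identity and a matrix of trace zero and determinant one. The latter is similar to the rotation by $\pi/2$. In suitable bases, the two planes are therefore $\{z_-=0\}$ and $\{z_+=0\}$. Then $\theta_\Sigma$ is a multiple of $\max\{|z_+|,|z_-|\}$, and rescaling one basis completes the proof. □

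## 5 The characterization of the nuclear norm

We can now state the main result.

**Theorem 5.1.** *Let $m,n\ge2$, and let $\theta$ be a $\mathcal C^2$-cone reducible norm on $\mathbb R^{m\times n}$ that satisfies (A1) and (A2). Then the following statements are equivalent:*

*(i) There are nonsingular matrices $P$ and $Q$ such that $\theta(X)=\|PXQ\|_*$ for all $X$.*

*(ii) The dual norm $\theta^\circ$ is $\mathcal C^2$-cone reducible.*

*(iii) The quadratic growth inequality (7) holds for every $\overline X$ and every $\overline S\in\partial\theta(\overline X)$.*

*(iv) At every KKT point of every problem (1), the dual SRCQ implies the primal SOSC.*

*(v) At every KKT point of every problem (1), the primal and dual SRCQs together imply the robust isolated calmness of $S_{\rm KKT}$.*

*Proof.* The spectral norm is $\mathcal C^2$-cone reducible [4, 7], and this property is preserved by linear isomorphisms. So (i) implies (ii). By Proposition 3.2, (ii) implies (iii), and (iii) implies (G). By Proposition 3.1, each of (iv) and (v) is equivalent to (G). It remains to derive (i) from (G).

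Put $\varphi(u,v):=\theta(uv^T)$. By Proposition 4.4, for any two planes $U\subseteq\mathbb R^m$ and $V\subseteq\mathbb R^n$, the restriction of $\varphi$ to $U\times V$ is a product of two Euclidean norms. Any two vectors lie in a plane, so

$$\varphi(u,v)\,\varphi(u',v')=\varphi(u,v')\,\varphi(u',v)\qquad\forall\,u,u',v,v'.$$

Hence $\varphi(u,v)=\nu_1(u)\nu_2(v)$ for two norms $\nu_1$ and $\nu_2$, and both satisfy the parallelogram law. By the Jordan–von Neumann theorem [11], $\nu_1(u)=\|Pu\|$ and $\nu_2(v)=\|Q^Tv\|$ for some nonsingular $P$ and $Q$.

Thus $\theta$ and $\|P\cdot Q\|_*$ agree on the rank-one matrices. Each of the two unit balls is the convex hull of its rank-one points, so the norms coincide. □

**Corollary 5.1.** *Let $m,n\ge2$, and let $\nu_1$ and $\nu_2$ be norms on $\mathbb R^m$ and $\mathbb R^n$ that are differentiable away from the origin. The factorization norm*

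$$\theta(X)=\inf\Big\{\sum_i\nu_1(u_i)\nu_2(v_i)\ \Big|\ X=\sum_iu_iv_i^T\Big\}$$

*and its dual operator norm are both $\mathcal C^2$-cone reducible if and only if $\nu_1$ and $\nu_2$ are Euclidean.*

*Proof.* This norm satisfies (A1), and it satisfies (A2) because $\theta(uv^T)=\nu_1(u)\nu_2(v)$. Necessity follows from Theorem 5.1. Sufficiency follows from the reducibility of the nuclear and spectral norms [4, 7]. □

Neither (A1) nor (A2) can be omitted from Theorem 5.1, as the Frobenius norm and the entrywise $\ell_1$ norm show, respectively. The next example shows that the standing assumptions do not imply (i), even arbitrarily close to the nuclear norm.

**Example 5.1.** For $\varepsilon>0$, let $\theta(X)=(\|X\|_*^2+\varepsilon X_{11}^2)^{1/2}$. Condition (A2) is clear.

To verify (A1), let $X=U\Lambda V^T$ be a reduced singular value decomposition of rank at least two. There is a symmetric $\Delta\ne0$ with $\operatorname{tr}\Delta=0$ and $(U\Delta V^T)_{11}=0$. The norm $\theta$ is locally constant in the direction $U\Delta V^T$, so $X/\theta(X)$ is not extreme.

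Near any point $(X,\theta(X))$ with $X\ne0$, the map $(X,t)\mapsto(X,(t^2-\varepsilon X_{11}^2)^{1/2})$ is a diffeomorphism carrying $\operatorname{epi}\theta$ to $\operatorname{epi}\|\cdot\|_*$. At the origin, the epigraph is already a pointed cone. So $\theta$ is $\mathcal C^2$-cone reducible.

Now take $\overline X=e_2e_2^T$ and $\overline S=e_1e_1^T+e_2e_2^T$. Then $K(\overline S)=\mathbb R_+\overline X$, while

$$g\big((te_1+e_2)(te_1+e_2)^T\big)=\tfrac12\varepsilon t^4+o(t^4).$$

Hence (G) fails, and so do all five statements of Theorem 5.1.

## 6 Tensors of higher order

In this section, $p\ge3$, all $n_i\ge2$, and $(n_1,\ldots,n_p)\ne(2,2,2)$. We first record when a tangent space lies in the sum of two others.

**Lemma 6.1.** *Let $x,y,w\in\mathcal R$, where $x$ and $y$ differ in at least three factors. If $T_w\subseteq T_x+T_y$, then $w$ differs from $x$, or from $y$, in at most one factor.*

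*Proof.* We use the bases in (4). The support of $w$ is a product set, and the assumption gives $\mathcal H(\alpha)\subseteq\mathcal H(0)\cup\mathcal H(\mathbf 1_I)$ for every $\alpha$ in it. If the support lies in $\{0,\mathbf 1_I\}$, it is a single point and we are done.

Otherwise, by symmetry, take $\alpha$ in the support with exactly one nonzero entry, in position $i$. Changing any other entry $\alpha_j$ to any nonzero value must give an element of $\mathcal H(\mathbf 1_I)$. This requires that $|I|=3$, that $i,j\in I$, and that the new value is $1$.

So $p=3$, and $n_j=2$ for both $j\ne i$. Then $n_i\ge3$, which determines $i$. For every index in the support, the two entries outside position $i$ are therefore $(0,0)$ or $(1,1)$. As the support is a product set, only one of these pairs occurs. □

**Theorem 6.1.** *Let $p\ge3$ and $n_1,\ldots,n_p\ge2$, with $(n_1,\ldots,n_p)\ne(2,2,2)$. No norm on $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_p}$ that satisfies (A1) and (A2) is $\mathcal C^2$-cone reducible. In particular, the tensor nuclear norm is not $\mathcal C^2$-cone reducible in these formats.*

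*Proof.* Suppose that $\theta$ is such a norm and is $\mathcal C^2$-cone reducible, so that Proposition 4.1 applies. Let $\mathcal P\subseteq M\times M$ be the open set of pairs that differ in at least three factors.

If $(x,y)\in\mathcal P$ and $z=(x+y)/2\in\partial B$, then $\partial\theta(z)=\partial\theta(x)\cap\partial\theta(y)$ and $L(z)\supseteq T_x\oplus T_y$. Thus $\ell(z)\ge2d+2$. By lower semicontinuity, the set

$$\mathcal E:=\{(x,y)\in\mathcal P\mid(x+y)/2\in Z_{2d+2}\}$$

is closed in $\mathcal P$.

*Step 1: $\mathcal E$ is nonempty.* Fix $x=u_1\otimes\cdots\otimes u_p\in M$. For $I\subseteq\{1,\ldots,p\}$, let $\mathbb X_I$ be the tensor product of $u_i^\perp$ for $i\in I$ and $\mathbb Ru_i$ for $i\notin I$. Then $T_x^\perp=\bigoplus_{|I|\ge2}\mathbb X_I$, and $W:=\bigoplus_{|I|=2}\mathbb X_I$ is a proper subspace of it. Let $\Pi$ be the orthogonal projection onto $T_x^\perp$.

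By Proposition 4.1, $A:=\partial\theta(x)$ is a convex body in a translate of $T_x^\perp$. Almost every $S\in\operatorname{rbd}A$ has a unique outer unit normal $\nu(S)\in T_x^\perp$. By the divergence theorem, $\nu(S)\notin W$ on a set of positive $(N-d-2)$-dimensional measure.

Take such an $S$. Since $S+\nu(S)/j\notin A$, there is $y_j\in M$ with

$$\langle S+\nu(S)/j,\,y_j\rangle>1\ge\langle S',y_j\rangle\qquad\forall\,S'\in A.$$

Hence $\Pi y_j\ne0$ and $\Pi y_j/\|\Pi y_j\|\to\nu(S)$. Along a subsequence, $y_j\to y\in M$ with $S\in\partial\theta(y)$.

Suppose that $y$ differs from $x$ in at most two factors. Every $I$ with $|I|\ge3$ then contains a factor $i$ in which they do not differ. The $\mathbb X_I$-component of $y_j$ is negligible relative to its $\mathbb X_{I\setminus\{i\}}$-component. This gives $\nu(S)\in W$, a contradiction. So $(x,y)\in\mathcal P$.

Now consider the pairs $(y,S)$ such that $(x,y)\in\mathcal P$ and

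$$\langle S,x\rangle=\langle S,y\rangle=1,\qquad S\text{ is normal to }M\text{ at }x\text{ and at }y.$$

They form a $\mathcal C^1$ affine bundle over an open subset of $M$. Its fibers have dimension $N-2d-2$, so its total dimension is $N-d-2$.

We have shown that the subset where $S\in A\cap\partial\theta(y)$ has an image of positive measure under $(y,S)\mapsto S$. This subset therefore has positive measure in the bundle. By Fubini's theorem, some $A\cap\partial\theta(y)$ has dimension $N-2d-2$. For this $y$ we have $(x,y)\in\mathcal E$.

*Step 2: $\mathcal E$ is open.* Suppose that $z\in Z_{2d+2}$, that $S\in\operatorname{ri}\partial\theta(z)$, and that $E(S)$ contains a pair $(x,y)\in\mathcal P$. By (9), $L(z)=T_x\oplus T_y$. Lemma 6.1, (9) and the last assertion of Proposition 4.1 then give

$$E(S)=[x,y].\tag{13}$$

Apply this to $(x,y)\in\mathcal E$ and its midpoint $z$. For $z'\in Z_{2d+2}$ near $z$, Lemma 2.1(ii) provides $S'\in\operatorname{ri}\partial\theta(z')$ near $S$. The face $E(S')$ lies in a small neighborhood of $[x,y]$, so each of its extreme points is close to $x$ or to $y$. Both cases occur, because $z'\in E(S')$.

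By (13), $E(S')=[x',y']$. Hence $z'=\lambda x'+(1-\lambda)y'$, where $(x',y',\lambda)\to(x,y,\frac12)$ as $z'\to z$.

Since $T_x\cap T_y=\{0\}$, the map $(x',y',\lambda)\mapsto\lambda x'+(1-\lambda)y'$ embeds a neighborhood of $(x,y,\frac12)$ in $M\times M\times\mathbb R$. Its image has dimension $2d+1=\dim Z_{2d+2}$ and contains $Z_{2d+2}$ near $z$. The two manifolds therefore coincide near $z$, and $\mathcal E$ is open.

*Step 3: the contradiction.* Take $(x,y)\in\mathcal E$, with factors $u_i$ and $v_i$. In each factor where they differ, move $v_i$ along a segment to $u_i$ or to $-u_i$. Choose the signs so that the final tensor is a negative multiple of $x$.

After normalization, this gives a path $y(t)$ in $M$ with $(x,y(t))\in\mathcal P$ for $t<1$ and $y(1)=-x$. Since $\mathcal E$ is open and closed in $\mathcal P$, we have $\theta(x+y(t))=2$ for all $t<1$. Letting $t\to1$ gives $0=2$. □

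Theorem 6.1 does not say that tensor nuclear norm regularized problems are never robustly isolated calm. It says that the reduction approach of [8] cannot cover all of their KKT points. Two questions are not settled here. The first is whether Theorem 6.1 also holds in the format $2\times2\times2$. The second is whether property (G) characterizes the norms $\|PXQ\|_*$ among smooth rank-one atomic matrix norms when cone reducibility is not assumed.
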